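\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,empheq,xcolor,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0.2em}
\usepackage[colorlinks=true]{hyperref}
\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\bn}{\mathbf n}
\newcommand{\Pj}[1]{\operatorname{P}_{#1}}
\newcommand{\Rf}[1]{\operatorname{R}_{#1}}
\newcommand{\Nc}[1]{\operatorname{N}_{#1}}
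\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\SCI}{\operatorname{SCI}}
\newcommand{\SCIs}{\operatorname{SCI}_{\mathrm{st}}}
\newcommand{\tst}{\tau_{\mathrm{st}}}
\newcommand{\tex}{\tau_{\mathrm{ex}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\allowdisplaybreaks

\begin{document}

\title{\textsf{On the number of limits needed to solve possibly\\
inconsistent optimization problems\\ with ranked constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two convex constraints contradict each other, one may move the second as
little as possible and then optimize. Bauschke and Moursi proved that the
Douglas--Rachford algorithm does both in a single passage to the limit,
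provided that the repaired problem has a Lagrange multiplier. We ask how many
nested limits are needed, by any method, when several constraints are moved in
order of priority and multipliers may be missing.

We answer this question exactly for a Lipschitz convex objective and closed
convex sets, the first of them bounded, in a Hilbert space of dimension
$d\leq\infty$. Algorithms are deterministic and see the data through
projections, proximal mappings and function values. If multipliers may be
missing at $s$ prescribed levels beyond the second, then the answer is
$\min\{s+1,d-1\}$ for algorithms that depend continuously on the data
($d\geq2$), and $\min\{s+1,d-2\}$ for arbitrary algorithms with exact
information ($d\geq 3$). Thus each missing multiplier costs one limit until the
dimension is used up. The bound $s+1$ is attained by Douglas--Rachford steps on
penalized problems. The dimension bounds come from a nonconstructive selection
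theorem.
\end{abstract}

\section{Introduction}

\subsection{Problem statement and contribution}
\label{sec:intro}

In this paper,
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a real Hilbert space of dimension $d\leq\infty$, and $m\geq1$.}
\end{empheq}
A \emph{problem} is a tuple $p=(C_1,\dots,C_m,f)$ in which
\begin{empheq}[box=\mybluebox]{equation}
\label{e:data}
\begin{gathered}
\text{$C_1,\dots,C_m\subseteq X$ are nonempty, closed and convex,}\\
\text{$C_1$ is bounded, and $f\colon X\to\RR$ is convex and Lipschitz.}
\end{gathered}
\end{empheq}
The set of all problems is $\PP$. We wish to minimize $f$ subject to the
constraints $C_j$, which are listed by decreasing priority and need not have a
common point. Each constraint is therefore translated as little as is needed to
meet those before it. With $\Pj{C}$ denoting the projector onto $C$, set
$v_1\coloneqq0$, $S_1\coloneqq C_1$, and
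\begin{empheq}[box=\mybluebox]{equation}
\label{e:Sj}
\begin{gathered}
v_j\coloneqq\Pj{S_{j-1}-C_j}(0),\qquad
S_j\coloneqq S_{j-1}\cap(v_j+C_j)\qquad(2\leq j\leq m),\\
S_{m+1}\coloneqq\argmin_{S_m}f.
\end{gathered}
\end{empheq}
Here $v_j$ is the minimal displacement vector of the Douglas--Rachford operator
for the pair $(S_{j-1},C_j)$. We call the points of $S_{m+1}$ the \emph{normal
solutions} of $p$. They always exist, and they are the usual solutions when the
constraints are consistent.

Put $\varphi_j\coloneqq\frac12\dist(\cdot,C_j)^2$ for $j\leq m$ and
$\varphi_{m+1}\coloneqq f$. Then $S_j$ is the set of minimizers of $\varphi_j$
over $S_{j-1}$. We say that the \emph{level} $j\in\{2,\dots,m+1\}$ is
\emph{regular} if this minimization admits Lagrange multipliers, i.e., if
\begin{empheq}[box=\mybluebox]{equation}
\label{e:regular}
(\exists z\in S_j)\quad
0\in\partial\varphi_j(z)+\sum_{i<j}\Nc{C_i}(z-v_i),
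\end{empheq}
where $\Nc{C}$ is the normal cone operator. Level $2$ is always regular, by the
sum rule. For $I\subseteq\{3,\dots,m+1\}$, set
\begin{empheq}[box=\mybluebox]{equation}
\PP_I\coloneqq\menge{p\in\PP}{\text{every level outside $I$ is regular}}.
\end{empheq}

Our starting point is a theorem of Bauschke and Moursi \cite[Section~6]{BM21}.
Let $m=2$ and apply the Douglas--Rachford algorithm to the functions
$f+\iota_{C_1}$ and $\iota_{C_2}$. Regularity of level $3$ is then their
hypothesis that the generalized solution set $Z$ be nonempty. Their other
hypotheses follow from this and the boundedness of $C_1$ (see also
\cite[Theorem~2.5]{Moursi}). They conclude that the shadow sequence converges
weakly to a normal solution. One might have expected to need one limit to repair
the problem and a second to solve it. With a multiplier, one limit does both.

We determine how far such savings go. A \emph{finite algorithm} evaluates
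projectors, proximal mappings or $f$ finitely many times and returns a point. It
is \emph{stable} if that point depends continuously on the data. The
\emph{solvability complexity index} $\SCI(\PP_I)$ is the least $k$ for which
there are finite algorithms $\Gamma_{n_1,\dots,n_k}$ with
\begin{equation}
\label{e:tower}
\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_k}(p)
\in S_{m+1}(p)
\end{equation}
for every $p\in\PP_I$. Restricting to stable algorithms gives $\SCIs(\PP_I)$.
Definition~\ref{d:tower} has the details. Our main result,
Theorem~\ref{t:main}, consists of two formulas:
\begin{itemize}
\item \textbf{(stable algorithms)}\;
$\SCIs(\PP_I)=\min\{1+|I|,\,d-1\}$ if $d\geq2$;
\item \textbf{(arbitrary algorithms)}\;
$\SCI(\PP_I)=\min\{1+|I|,\,d-2\}$ if $d\geq3$.
\end{itemize}

When all levels are regular, one limit thus suffices for any number of
constraints. Each multiplier that is given up costs a whole further limit, and
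no choice of parameters, averaging or restarting recovers it. For example, a
linear objective with ten ranked constraints in $\RR^{12}$ needs ten nested
limits, even if nine of the constraints are fixed half-spaces. On the other
hand, the dimension caps the count, however large $m$ is. In the plane one limit
always suffices. In $\RR^3$ it still does, but for $I\neq\varnothing$ only if
unstable algorithms are allowed.

These are statements about information, since no restriction is placed on the
computation between two evaluations. The algorithms that attain $1+|I|$ are
explicit. For those that attain $d-1$ and $d-2$ we prove existence only.

\subsection{Brief history}

Bauschke, Combettes and Luke \cite{BCL} studied the Douglas--Rachford algorithm
\cite{LM} for two disjoint sets in 2004. The normal problem was introduced in
\cite{BHM}. Weak convergence of the shadows was obtained for two sets with an
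attained gap in \cite{BM17}, and for two functions, under the multiplier
hypothesis, in \cite{BM21}. Without multipliers, Ryu, Liu and Yin \cite{RLY}
analyzed function values under strong duality, and Andrews, Carpentier and
Taylor \cite{ACT} treated augmented Lagrangian methods on infeasible problems.
Ranked inconsistent constraints occur in signal recovery \cite{CB} and in
robotics \cite{EMW}.

Treating priorities by penalties of different orders of magnitude is a classical
idea; see Attouch \cite{Attouch} and Cabot \cite{Cabot}.
Section~\ref{sec:mult} belongs to this tradition. On the negative side, Bolte
and Pauwels \cite{BP} constructed convex problems on which particular methods
fail to converge. Zhang, Chen, Xu and Zhang \cite{ZCXZ} showed that
zero-respecting first-order methods cannot approximate the value of every
two-level convex problem in a prescribed number of steps. The role of duality in
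such problems is examined in \cite{GHKS}. These works do not give lower bounds
on the number of limits.

Towers of algorithms go back to Doyle and McMullen \cite{DM}. The index is due
to Hansen \cite{Hansen}, and its general theory is in \cite{BCHNS}. Its link
with the Baire hierarchy, which we use in both directions, appears in
\cite{NP,Colbrook}. Three further ideas are borrowed. Coding countably many
decisions in one real number is Specker's device \cite{Specker}. Locating a
convex set by its rational slices comes from computable analysis \cite{LZ,LP}.
The principle that each failure of regularity lowers the dimension underlies
facial reduction \cite{BW}. The main new steps are the selection result
Proposition~\ref{p:select} and the lifting construction of
Lemma~\ref{l:lift}, which can be iterated at the price of one dimension per
limit. We know of no earlier family of finite-dimensional convex optimization
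problems shown to have arbitrarily large index.

\subsection{Organization of the paper}

Section~\ref{sec:aux} contains the model of computation and some tools. The
upper bound $1+|I|$ is proved in Section~\ref{sec:mult}, and the upper bounds
$d-1$ and $d-2$ in Section~\ref{sec:dim}. The matching lower bounds are in
Section~\ref{sec:hard}. Section~\ref{sec:main} states the main result and
derives a version for $m$ functions with ranked domains. For standard convex
analysis we follow \cite{BC}. In particular, $\Gamma_0(X)$ is the set of proper
lower semicontinuous convex functions on $X$. For $g\in\Gamma_0(X)$, we write
$\Pj{g}$ for its proximal mapping and $\Rf{g}\coloneqq2\Pj{g}-\Id$.

\section{Background material and auxiliary results}
\label{sec:aux}

\begin{definition}
\label{d:tower}
A \emph{query} is one of the maps $p\mapsto\Pj{C_j}x$,
$p\mapsto\Pj{\gamma f}x$, $p\mapsto f(x)$, where $x\in X$ and $\gamma>0$. Let
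$\mathcal Q\subseteq\PP$.
\begin{enumerate}
\item A \emph{finite algorithm} on $\mathcal Q$ is a deterministic rule which,
as an arbitrary function of the answers received so far, either asks another
query or stops and returns a point of $X$. It must stop on every
$p\in\mathcal Q$. Its output is denoted by $\Gamma(p)$.
\item It is \emph{stable} if $\Gamma(p_n)\to\Gamma(p)$ whenever
$p_n,p\in\mathcal Q$ and $q(p_n)\to q(p)$ for every query~$q$.
\item A \emph{tower of height $k$} is a family of finite algorithms
$\Gamma_\bn$ indexed by $\bn\in\{1,2,\dots\}^k$. For $k=0$ it is a single finite
algorithm. The tower is stable if its members are. It \emph{solves}
$\mathcal Q$ if, for every $p\in\mathcal Q$, all the limits in \eqref{e:tower}
exist weakly and \eqref{e:tower} holds.
\end{enumerate}
The least height of a tower, respectively a stable tower, that solves
$\mathcal Q$ is $\SCI(\mathcal Q)$, respectively $\SCIs(\mathcal Q)$.
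\end{definition}

Projectors and proximal mappings are nonexpansive. Hence a fixed finite sequence
of such evaluations and of linear combinations is a stable algorithm.

\begin{lemma}
\label{l:levels}
Let $p\in\PP$ and $2\leq j\leq m+1$. Then:
\begin{enumerate}
\item $S_j$ is nonempty, bounded, closed and convex, and
$S_j=\argmin_{S_{j-1}}\varphi_j$.
\item If $j\leq m$ and $z\in S_j$, then $z-\Pj{C_j}z=v_j$ and
\begin{equation}
\label{e:sep}
(\forall x\in S_{j-1})(\forall y\in v_j+C_j)\quad
\scal{v_j}{y-z}\leq0\leq\scal{v_j}{x-z}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $S_{j-1}$ is nonempty, convex and weakly compact. This settles the
case $j=m+1$. For $j\leq m$, it shows that $S_{j-1}-C_j$ is closed, so
$S_j\neq\varnothing$. If $x\in S_{j-1}$, then $x-\Pj{C_j}x\in S_{j-1}-C_j$.
Hence $\dist(x,C_j)\geq\norm{v_j}$, and equality holds if and only if
$x-\Pj{C_j}x=v_j$, if and only if $x\in v_j+C_j$. Finally, \eqref{e:sep} is the
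projection inequality for $v_j$, tested at $z-(y-v_j)$ and at $x-(z-v_j)$.
\end{proof}

The next two lemmas are standard. In both, $Y$ is a real Hilbert space.

\begin{lemma}
\label{l:DR}
Let $G\in\Gamma_0(Y)$, let $Q$ be a continuous strongly convex quadratic form on
$Y$, and let $T\coloneqq\Id-\Pj{Q}+\Pj{G}\Rf{Q}$ be their Douglas--Rachford
operator. Then there is $\rho\in\left]0,1\right[$, depending only on $Q$, such
that the minimizer $\bar y$ of $Q+G$ satisfies
\begin{equation}
(\forall N\geq0)\quad
\norm{\Pj{Q}T^N0-\bar y}\leq\frac{\rho^N}{1-\rho}\norm{\Pj{G}0}.
\end{equation}
\end{lemma}

\begin{proof}
The spectrum of the self-adjoint operator $M\coloneqq\nabla Q$ is a compact
subset of $\left]0,\infty\right[$, so $\Rf{Q}=(\Id-M)(\Id+M)^{-1}$ has norm less
than $1$. Thus $T=\frac12(\Id+\Rf{G}\Rf{Q})$ is a contraction with constant
$\rho\coloneqq\frac12(1+\norm{\Rf{Q}})$. The nonexpansive map $\Pj{Q}$ sends its
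fixed point to $\bar y$, and $T0=\Pj{G}0$. Apply Banach's a priori estimate.
\end{proof}

\begin{lemma}
\label{l:penalty}
Let $h\in\Gamma_0(Y)$ be strongly convex, let $E$ be a closed convex set that
meets $\dom h$, and let $\Psi_n\colon Y\to\RR$ be continuous convex functions
that vanish on $E$. Suppose that:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\varliminf_n\inf_{\dom h}\Psi_n\geq0$.
\item Whenever $x_n\in\dom h$ and $\sup_n\Psi_n(x_n)<+\infty$, the weak cluster
points of $(x_n)$ lie in $E$.
\end{enumerate}
Then the minimizer of $h+\Psi_n$ converges strongly to the minimizer of $h$ over
$E$.
\end{lemma}

\begin{proof}
Call these minimizers $x_n$ and $z$. For some $\alpha>0$, strong convexity gives
\begin{equation}
\label{e:pen}
h(x_n)+\Psi_n(x_n)+\alpha\norm{x_n-z}^2\leq h(z).
\end{equation}
As $h$ is bounded below, $\Psi_n(x_n)$ is bounded above and, by (a), $(x_n)$ is
bounded. By (b) and weak lower semicontinuity, $\varliminf h(x_n)\geq h(z)$. Now
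(a) and \eqref{e:pen} give $x_n\to z$.
\end{proof}

We turn to Borel classes. In a metrizable space $\Omega$, let $\Sigma_1$ be the
open sets, $\Pi_k$ the complements of $\Sigma_k$ sets, and $\Sigma_{k+1}$ the
countable unions of $\Pi_k$ sets. Each $\Sigma_k$ is closed under countable
unions, finite intersections and continuous preimages, and
$\Sigma_k\cup\Pi_k\subseteq\Sigma_{k+1}$. A map $\Omega\to\RR^n$ is of
\emph{class $0$} if it is continuous, and of \emph{class $k+1$} if it is a
pointwise limit of a sequence of maps of class $k$.

\begin{fact}[{\bf Lebesgue--Hausdorff}]
\label{f:LH}
{\rm (See \cite[\S31]{Kuratowski}.)}
A map $s$ from a metrizable space $\Omega$ to $\RR^n$ is of class $k$ if and
only if $s^{-1}(O)\in\Sigma_{k+1}$ for every open $O$. Consequently, if $\Omega$
is covered by countably many $\Sigma_{k+1}$ sets, and the restriction of $s$ to
each is of class $k$, then $s$ is of class $k$.
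\end{fact}

A \emph{Cantor space} is a space homeomorphic to $\{0,1\}^{\mathbb N}$.

\begin{fact}
\label{f:Cantor}
{\rm (See \cite[Theorems~22.3 and~22.16]{Kechris}.)}
Let $\Omega$ be a Cantor space and let $k\geq1$.
\begin{enumerate}
\item There is a $\Sigma_k$ set $U\subseteq\Omega\times\Omega$ such that every
$\Sigma_k$ subset of $\Omega$ is one of the sections
$U_\alpha\coloneqq\menge{\omega}{(\alpha,\omega)\in U}$.
\item For $\Sigma_k$ sets $D_0,D_1\subseteq\Omega$, there are disjoint
$\Sigma_k$ sets $B_i\subseteq D_i$ with $B_0\cup B_1=D_0\cup D_1$.
\end{enumerate}
\end{fact}

We need the classical failure of separation for $\Sigma_k$ in the following
form.

\begin{lemma}
\label{l:diag}
Let $\Omega$ be a Cantor space and let $k\geq1$. There are disjoint $\Sigma_k$
sets $B_0,B_1$ such that no function $s\colon\Omega\to\RR$ of class $k-1$
satisfies $s\leq\frac13$ on $B_0$ and $s\geq\frac23$ on $B_1$.
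\end{lemma}

\begin{proof}
Let $\omega\mapsto(\omega_0,\omega_1)$ be a homeomorphism of $\Omega$ onto
$\Omega^2$. Set $D_i\coloneqq\menge{\omega}{(\omega_i,\omega)\in U}$ and take
$B_0,B_1$ from Fact~\ref{f:Cantor}(ii). Given $s$ of class $k-1$, choose
$\omega$ with $U_{\omega_0}=\{s>\frac13\}$ and $U_{\omega_1}=\{s<\frac23\}$.
These two sets cover $\Omega$, so $\omega\in D_0\cup D_1=B_0\cup B_1$. If
$\omega\in B_0$, then $s(\omega)>\frac13$. If $\omega\in B_1$, then
$s(\omega)<\frac23$.
\end{proof}

\section{Consequences of multipliers}
\label{sec:mult}

A regular level can share a limit with the level before it. The following result
makes this precise.

\begin{proposition}
\label{p:block}
Let $p\in\PP$, let $2\leq a\leq b\leq m+1$, and suppose that the levels
$a+1,\dots,b$ are regular. Let $g\colon X\to\RR$ be continuous and strongly
convex, and set $\lambda_j\coloneqq n^{3^{m+1-j}}$. Then, as $n\to\infty$, the
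minimizer of $g+\sum_{j=a}^b\lambda_j\varphi_j$ over $S_{a-1}$ converges
strongly to the minimizer of $g$ over $S_b$.
\end{proposition}

\begin{proof}
Let $\mu_j$ be the value of $\varphi_j$ on $S_j$. For $x\in S_{a-1}$, set
\begin{equation}
\Delta_i\coloneqq x-\Pj{C_i}x-v_i\quad(i\leq m),\qquad\Delta_{m+1}\coloneqq0.
\end{equation}
By Lemma~\ref{l:levels}, $\Delta_i=0$ for $i<a$. Let $a\leq j\leq b$, let
$z\in S_j$, and let $w\in\partial\varphi_j(z)$. Then
\begin{equation}
\label{e:subgrad}
\varphi_j(x)-\mu_j\geq\scal{w}{x-z}+\tfrac12\norm{\Delta_j}^2.
\end{equation}
For $j=m+1$, this is the subgradient inequality. For $j\leq m$, we have $w=v_j$
and $\varphi_j(x)-\mu_j=\scal{v_j}{\Delta_j}+\frac12\norm{\Delta_j}^2$, and we
apply \eqref{e:sep} to $y=x-\Delta_j\in v_j+C_j$.

For $j=a$, the optimality of $z$ over $S_{a-1}$ provides $w$ with
$\scal{w}{x-z}\geq0$. For $j>a$, use \eqref{e:regular} to choose $z$ and
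$w=-\sum_{i<j}u_i$ with $u_i\in\Nc{C_i}(z-v_i)$. Since
$x-\Delta_i-v_i\in C_i$, we have $\scal{u_i}{x-z}\leq\scal{u_i}{\Delta_i}$. By
\eqref{e:subgrad}, there is therefore $M\geq0$, independent of $x$, such that
\begin{equation}
\label{e:slack}
r_j(x)\coloneqq\varphi_j(x)-\mu_j+M\sum_{i=a}^{j-1}\norm{\Delta_i}
\geq\tfrac12\norm{\Delta_j}^2\qquad(a\leq j\leq b).
\end{equation}
Set $\Psi_n\coloneqq\sum_{j=a}^b\lambda_j(\varphi_j-\mu_j)$, which vanishes on
$S_b$. Note that $\sum_{j=i+1}^b\lambda_j\leq m\lambda_{i+1}$ and
$\lambda_{i+1}^2/\lambda_i=1/\lambda_{i+1}\leq1/n$. Hence
\begin{subequations}
\begin{align}
\Psi_n(x)
&\geq\sum_{j=a}^b\lambda_jr_j(x)
-Mm\sum_{i=a}^{b-1}\lambda_{i+1}\norm{\Delta_i}\\
&\geq\sum_{j=a}^b\lambda_jr_j(x)
-\sum_{i=a}^{b-1}\Big(\frac{\lambda_i}{4}\norm{\Delta_i}^2
+\frac{M^2m^2}{n}\Big)\\
&\geq\frac n2\sum_{j=a}^br_j(x)-\frac{M^2m^3}{n}.
\end{align}
\end{subequations}
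This gives condition (a) of Lemma~\ref{l:penalty} for $h=g+\iota_{S_{a-1}}$ and
$E=S_b$. If $x_n\in S_{a-1}$ and $\sup_n\Psi_n(x_n)<+\infty$, it also gives
$r_j(x_n)\to0$, so $\varlimsup_n\varphi_j(x_n)\leq\mu_j$. A weak cluster point
of $(x_n)$ thus lies in $S_{a-1}$, then in $S_a$, and so on up to $S_b$. This is
condition (b), and Lemma~\ref{l:penalty} applies.
\end{proof}

\begin{theorem}
\label{t:mult}
Let $I\subseteq\{3,\dots,m+1\}$ and $k\coloneqq1+|I|$. Then $\PP_I$ is solved by
a stable tower of height $k$ whose members consist of finitely many
Douglas--Rachford steps. All its limits are strong, and the last one is
$\Pj{S_{m+1}}(0)$.
\end{theorem}

\begin{proof}
Divide $\{2,\dots,m+1\}$ into $k$ consecutive blocks that begin at the elements
of $\{2\}\cup I$. Given $\bn=(n_1,\dots,n_k)$, set
$\lambda_j\coloneqq n_c^{3^{m+1-j}}$ when $j$ lies in the $c$th block. In
particular, $\lambda_{m+1}=n_k$. Let $x_\bn$ be the minimizer of
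\begin{equation}
\label{e:Phi}
\iota_{C_1}+\tfrac12\norm{\cdot}^2+\sum_{j=2}^{m+1}\lambda_j\varphi_j.
\end{equation}
Apply Proposition~\ref{p:block} to one block after another, taking for $g$ the
sum of $\frac12\norm{\cdot}^2$ and the terms of the later blocks. This gives
$\lim_{n_k}\cdots\lim_{n_1}x_\bn=\Pj{S_{m+1}}(0)$, with strong limits.

It remains to approximate $x_\bn$. On $Y=X^{m+1}$, set
\begin{subequations}
\begin{align}
G(y)&\coloneqq\sum_{j=1}^m\iota_{C_j}(y_j)+n_kf(y_{m+1}),\\
Q(y)&\coloneqq\frac12\norm{y_1}^2
+\sum_{j=2}^m\frac{\lambda_j}{2}\norm{y_1-y_j}^2
+\frac{n_1n_k^2}{2}\norm{y_1-y_{m+1}}^2.
\end{align}
\end{subequations}
The form $Q$ is strongly convex and does not depend on $p$. One evaluation of
$\Pj{G}$ takes $m+1$ queries. With $T$ and $\rho$ as in Lemma~\ref{l:DR}, choose
$N$, depending only on $\bn$, such that $\rho^N/(1-\rho)\leq1/(n_1n_k)$. Let
$\Gamma_\bn(p)$ be the first component of $\Pj{Q}T^N0$. This is a stable finite
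algorithm.

Let $\ell$ be a Lipschitz constant of $f$, and let $\bar y$ minimize $Q+G$.
Minimizing $Q+G$ over $y_2,\dots,y_{m+1}$ yields \eqref{e:Phi} with $n_kf$
replaced by a Moreau envelope, which lies between $n_kf-\ell^2/(2n_1)$ and
$n_kf$. By strong convexity, $\norm{\bar y_1-x_\bn}\leq\ell/\sqrt{n_1}$.
Moreover, $\norm{\Pj{G}0}\leq\sum_j\norm{\Pj{C_j}0}+n_k\ell$. Lemma~\ref{l:DR}
now shows that $\Gamma_\bn(p)-x_\bn\to0$ as $n_1\to\infty$.
\end{proof}

\section{Consequences of finite dimension}
\label{sec:dim}

In this section no regularity is assumed, but
\begin{empheq}[box=\mybluebox]{equation}
X=\RR^d.
\end{empheq}
Let $\Omega$ be metrizable. We call $K\colon\Omega\rightrightarrows X$
\emph{upper semicontinuous} (usc) if it is locally bounded and has a closed
graph. Empty values are allowed. In that case $\{K\neq\varnothing\}$ is closed,
$\{K\subseteq O\}$ is open for every open $O$, and the intersection of $K$ with
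a map with closed graph is usc. A single-valued usc map is continuous. We call
$K$ \emph{continuous} if it is usc and $\dist(x,K(p_n))\to0$ whenever $p_n\to p$
and $x\in K(p)$.

Minimization destroys upper semicontinuity, but one limit restores it.

\begin{lemma}
\label{l:refine}
Let $K$ be usc with nonempty convex values.
\begin{enumerate}
\item Let $\varphi\colon\Omega\times X\to\RR$ be continuous. There is a finer
metrizable topology on $\Omega$ for which
$p\mapsto\argmin_{K(p)}\varphi(p,\cdot)$ is usc, and such that every map of
class $r$ for the new topology is of class $r+1$ for the old one.
\item $K$ has a selection of class $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The function $\mu(p)\coloneqq\min_{K(p)}\varphi(p,\cdot)$ is lower
semicontinuous. Add $|\mu(p)-\mu(p')|$ to a metric of $\Omega$. Then $\mu$
becomes continuous, so $p\mapsto K(p)\cap\{\varphi(p,\cdot)\leq\mu(p)\}$ becomes
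usc. A new open set is a countable union of sets $O\cap\{\alpha<\mu<\beta\}$,
with $O$ open in the old topology and $\alpha,\beta\in\QQ$. It is thus an old
$\Sigma_2$ set. By induction, new $\Sigma_{r+1}$ sets are old $\Sigma_{r+2}$
sets. Use Fact~\ref{f:LH}.

(ii): Apply (i) with $\varphi(p,x)=\norm{x}^2$, for which the minimizer is
unique.
\end{proof}

The next result shows that this limit has to be paid only when the dimension
drops.

\begin{proposition}[{\bf selection}]
\label{p:select}
Let $\Omega$ be metrizable, let $0\leq r\leq d$, and let
$K\colon\Omega\rightrightarrows X$ be usc with nonempty convex values of
dimension at most $r$. Let $l\geq0$, and let
$g_1,\dots,g_l\colon\Omega\times X\to\RR$ be continuous, and convex in the
second variable. Set $L_0\coloneqq K$ and
$L_j(p)\coloneqq\argmin_{L_{j-1}(p)}g_j(p,\cdot)$. Then $L_l$ has a selection of
class~$r$.
\end{proposition}

\begin{proof}
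We use induction on $r$, for all $\Omega$ and $l$ at once. If $r=0$, then
$L_l=K$ is single-valued and continuous. Let $r\geq1$ and
$\Omega_r\coloneqq\{\dim K=r\}$.

\emph{Step 1: the affine hull.}
Given a coordinate projection $\pi\colon\RR^d\to\RR^r$ and affinely independent
points $y_0,\dots,y_r\in\QQ^r$, set
\begin{equation}
E\coloneqq\menge{p\in\Omega}{\{y_0,\dots,y_r\}\subseteq\pi(K(p))}.
\end{equation}
These countably many sets are closed, and their union is $\Omega_r$. Fix one of
them. For $p\in E$, the map $\pi$ is a bijection from $\aff K(p)$ onto $\RR^r$,
because $\dim K(p)\leq r$. Let $A_p$ be its affine inverse. Then
$K(p)\cap\pi^{-1}(y_i)=\{A_py_i\}$ is single-valued and usc on $E$. Hence
$p\mapsto A_py$ is continuous on $E$ for every $y\in\RR^r$.

\emph{Step 2: a selection on $E$.}
For $p\in E$ and $0\leq j\leq l$, set
\begin{equation}
K_j(p)\coloneqq\menge{x\in K(p)}
{(\forall i\leq j)(\forall y\in\RR^r)\;\;g_i(p,x)\leq g_i(p,A_py)}.
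\end{equation}
By Step 1, $K_j$ is usc, so $E_j\coloneqq\{K_j\neq\varnothing\}$ is closed. We
have $E=E_0\supseteq\dots\supseteq E_l$. The points of $K_j(p)$ minimize each of
$g_1(p,\cdot),\dots,g_j(p,\cdot)$ over $\aff K(p)$, so $L_j=K_j$ on $E_j$. On
$E_l$, Lemma~\ref{l:refine}(ii) therefore gives a selection of $L_l$ of
class~$1$.

Now let $p\in E_{j-1}\smallsetminus E_j$. Then
$L_j(p)=\argmin_{K_{j-1}(p)}g_j(p,\cdot)$ has dimension at most $r-1$. Otherwise
it would have an interior point relative to $\aff K(p)$. That point would be a
local, hence global, minimizer of $g_j(p,\cdot)$ on $\aff K(p)$, and so it would
lie in the empty set $K_j(p)$. Refine the topology of $E_{j-1}\smallsetminus E_j$
by Lemma~\ref{l:refine}(i) so that $L_j$ becomes usc. The induction hypothesis,
applied to $L_j$ and $g_{j+1},\dots,g_l$, gives a selection of $L_l$ on this
set. It is of class $r-1$ for the new topology, hence of class $r$ for the old
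one.

By Fact~\ref{f:LH}, these selections combine to one of class $r$ on $E$.

\emph{Step 3: gluing.}
Enumerate the sets $E$, and define $s(p)$ for $p\in\Omega_r$ by the selection on
the first set that contains $p$. Differences of closed sets are in $\Sigma_2$,
so $\Omega_r\cap s^{-1}(O)\in\Sigma_{r+1}$ for every open $O$. On the $\Pi_2$
set $\Omega\smallsetminus\Omega_r$, let $s$ be a selection of class $r-1$, which
exists by induction. If $r\geq2$, then $\Pi_2\subseteq\Sigma_{r+1}$, and $s$ is
of class $r$ by Fact~\ref{f:LH}. If $r=1$, then $K$ is single-valued outside
$\Omega_1$, so
\begin{equation}
s^{-1}(O)=\{K\subseteq O\}\cup\big(\Omega_1\cap s^{-1}(O)\big)\in\Sigma_2.
\end{equation}
Again $s$ is of class $r$.
\end{proof}

We now give $\PP$ two topologies, one for each kind of algorithm. Enumerate the
queries $\Pj{C_j}x$ and $f(x)$ with $x\in\QQ^d$ as $q_1,q_2,\dots$. Their
answers determine $p$. Let $\tst$ be the coarsest topology that makes all $q_i$
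continuous, and $\tex$ the coarsest that makes them all locally constant. Both
are metrizable, and $\tex$ is finer than $\tst$.

\begin{lemma}
\label{l:realize}
Let $r\geq1$. Every map $\PP\to X$ of class $r$ for $\tex$ is the iterated limit
of a tower of height $r$. If the map is of class $r$ for $\tst$, then the tower
can be chosen stable.
\end{lemma}

\begin{proof}
The map is an $r$-fold limit of continuous maps $F_\bn$. We may replace $F_\bn$
by any map within uniform distance $1/n_1$. So it suffices to approximate a
continuous map $F$ uniformly, within $\varepsilon>0$, by an algorithm of the
required kind.

For $\tex$, ask $q_1,q_2,\dots$ until the values of $F$ on the problems with the
observed answers form a set of diameter at most $\varepsilon$. By continuity,
this happens after finitely many queries. Return a fixed point of that set.

For $\tst$, put $\varrho_n(p,p')\coloneqq\max_{i\leq n}\norm{q_i(p)-q_i(p')}$.
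Since $\tst$ is second countable, $\PP$ is covered by a sequence of open sets
$V_i=\{\varrho_{n_i}(\cdot,p_i)<\eta_i\}$ such that
$\norm{F-F(p_i)}\leq\varepsilon$ on $V_i'=\{\varrho_{n_i}(\cdot,p_i)<2\eta_i\}$.
Let $w_i\colon\PP\to[0,1]$ be a continuous function of $\varrho_{n_i}(\cdot,p_i)$
that equals $1$ on $V_i$ and $0$ outside $V_i'$. Set
\begin{equation}
\Gamma\coloneqq\sum_iF(p_i)\,w_i\prod_{j<i}(1-w_j).
\end{equation}
The sum is locally finite and its weights add up to $1$. So $\Gamma$ is
continuous and within $\varepsilon$ of $F$. It is computed by evaluating
$w_1,w_2,\dots$ until one of them equals~$1$.
\end{proof}

We record some facts valid for both topologies. The maps
$(p,x)\mapsto\Pj{C_j}x$ are continuous, by nonexpansiveness. So is
$(p,x)\mapsto f(x)$, because finite convex functions that converge on a dense
set converge locally uniformly \cite[Theorem~10.8]{Rock}. Thus each $\varphi_j$
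is jointly continuous, and $p\mapsto C_j$ has a closed graph. The map
$p\mapsto C_1$ is locally bounded, hence usc. Otherwise, by convexity, the sets
$C_1(p_n)$ along some sequence $p_n\to p$ would all meet a sphere enclosing
$C_1(p)$, which contradicts the closedness of the graph. Finally,
\begin{equation}
\label{e:interior}
\begin{gathered}
\text{an interior point of $C_j(p)$ has a neighbourhood}\\
\text{that lies in $C_j(p')$ for all $p'$ near $p$.}
\end{gathered}
\end{equation}
To see this, enclose the point in the interior of a simplex in $C_j(p)$ and
project the vertices onto $C_j(p')$.

\begin{lemma}
\label{l:free}
Let $(\tau,r)$ be $(\tst,d-1)$ or $(\tex,d-2)$, where $r\geq1$, and let
$1\leq j\leq m$. Then $O_j\coloneqq\menge{p\in\PP}{\dim S_j(p)>r}$ is
$\tau$-open, and $S_j$ is $\tau$-continuous on $O_j$.
\end{lemma}

\begin{proof}
Fix $p\in O_j$. The symbols $C_i,v_i,S_i$ without an argument refer to $p$.

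\emph{Case 1: $\dim S_j=d$.}
For $i\leq j$, the convex function $\dist(\cdot,C_i)$ is constant on $S_j$,
which has interior points, so it is zero there. Thus
$S_j=C_1\cap\dots\cap C_j$. By \eqref{e:interior}, for $p'$ near $p$ the set
$\bigcap_{i\leq j}C_i(p')$ has interior points, and so it equals $S_j(p')$. This
intersection is usc. It contains any given interior point of $S_j$ when $p'$ is
close enough to $p$. This proves both assertions at $p$.

\emph{Case 2: $\dim S_j=d-1$ and $\tau=\tex$.}
Let $H$ be the hyperplane $\aff S_j$, and let $W$ be the relative interior of
$S_j$. For $i\leq j$, set $D_i\coloneqq v_i+C_i$ and
$D_i'\coloneqq v_i+C_i(p')$. Note that $W\subseteq D_i$. We claim:
\begin{enumerate}[label={\rm(\alph*)}]
\item If a closed half-space bounded by $H$ contains $D_i$, then it contains
$D_i'$ for $p'$ near $p$.
\item Any given $z\in W$ lies in $D_i'$ for $p'$ near $p$.
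\end{enumerate}
Suppose that such a half-space contains $D_i$, and let $u$ be its outer normal.
The set $W+\left]0,\infty\right[u$ is open, so the points $x$ of $v_i+\QQ^d$ in
it are dense in it. For each of them $\Pj{D_i}x=\Pj{H}x$. By the definition of
$\tex$, also $\Pj{D_i'}x=\Pj{H}x$ for $p'$ near $p$. One such equality gives
(a). The points $\Pj{H}x$ are dense in $W$, so $z$ is a convex combination of
finitely many of them, and this gives (b). If there is no such half-space, then
$z$ is an interior point of $D_i$, and (b) follows from \eqref{e:interior}.

Fix $z\in W$, and take $p'$ so close to $p$ that (a) and (b) hold for all
$i\leq j$. We show by induction that $v_i(p')=v_i$ for $i\leq j$. This is clear
for $i=1$. If it holds for all indices below $i$, then
$z\in S_{i-1}(p')=\bigcap_{l<i}D_l'$ and $z\in D_i'$. Hence
\begin{equation}
\label{e:member}
v_i\in S_{i-1}(p')-C_i(p').
\end{equation}
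If $v_i=0$, we are done. Otherwise \eqref{e:sep} shows that
$H=z+\{v_i\}^\perp$, that $S_{i-1}\subseteq H^+$, and that $D_i\subseteq H^-$,
where $H^\pm\coloneqq\{\pm\scal{v_i}{\cdot-z}\geq0\}$. A convex set that
contains $W$ and a point outside $H^+$ contains $z-tv_i$ for all small $t>0$.
Since $S_{i-1}=\bigcap_{l<i}D_l$ does not, some $D_l$ with $l<i$ lies in $H^+$.
By (a), $S_{i-1}(p')\subseteq H^+$ and $D_i'\subseteq H^-$. Hence
$\scal{v_i}{w-v_i}\geq0$ for all $w\in S_{i-1}(p')-C_i(p')$. Together with
\eqref{e:member}, this gives $v_i(p')=v_i$.

Thus $S_j(p')=\bigcap_{i\leq j}D_i'$ near $p$, and this map is usc. By (b), it
contains any given finite subset of $W$ when $p'$ is close enough to $p$. Both
assertions follow.
\end{proof}

\begin{theorem}
\label{t:dim}
If $2\leq d<\infty$, then $\SCIs(\PP)\leq d-1$. If $3\leq d<\infty$, then
$\SCI(\PP)\leq d-2$.
\end{theorem}

\begin{proof}
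Take $(\tau,r)$ and $O_1\supseteq\dots\supseteq O_m$ as in Lemma~\ref{l:free},
and set $O_0\coloneqq\PP$. For $1\leq j\leq m+1$, the map $S_j$ is usc on
$O_{j-1}$. For $j=1$ this was noted above. For $j\geq2$ it is Berge's maximum
theorem, since $S_{j-1}$ is continuous there. If $j\leq m$, then $S_j$ has
dimension at most $r$ on $O_{j-1}\smallsetminus O_j$. On this set,
Proposition~\ref{p:select}, applied to $S_j$ and
$\varphi_{j+1},\dots,\varphi_{m+1}$, gives a selection of $S_{m+1}$ of class
$r$. On $O_m$, Lemma~\ref{l:refine}(ii) gives one of class $1\leq r$. These sets
are in $\Sigma_2$ and partition $\PP$. By Fact~\ref{f:LH}, $S_{m+1}$ has a
selection of class $r$ on $\PP$. Now use Lemma~\ref{l:realize}.
\end{proof}

\section{Hard problems}
\label{sec:hard}

We return to an arbitrary Hilbert space $X$. Problems will be parametrized by
$\Omega$, where
\begin{empheq}[box=\mybluebox]{equation}
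\text{$\Omega$ is a Cantor space.}
\end{empheq}
Let $\Pi_0$ denote its clopen subsets. Then, for every $k\geq1$, each $\Sigma_k$
set is a countable union of $\Pi_{k-1}$ sets.

We say that $L\colon\Omega\rightrightarrows[0,1]^r$ is of \emph{type $k$} if its
values are nonempty and
\begin{equation}
\label{e:type}
L(\omega)=[0,1]^r\cap\bigcap_{n\colon\omega\in A_n}H_n
\end{equation}
for countably many sets $A_n\in\Sigma_k$ and nonempty closed convex sets
$H_n\subseteq[0,1]^r$. The next lemma realizes such a map as the bottom face of
a map of lower type, in one more dimension.

\begin{lemma}[{\bf the lifting lemma}]
\label{l:lift}
Let $L\colon\Omega\rightrightarrows[0,1]^r$ be of type $k\geq1$. Then there are
a function $a\colon\Omega\to\left[0,1\right[$ and a map
$K\colon\Omega\rightrightarrows[0,1]^{1+r}$ with compact convex values that have
the following properties:
\begin{enumerate}
\item The set of minimizers of the first coordinate over $K(\omega)$ is
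$\{a(\omega)\}\times L(\omega)$.
\item $K(\omega)$ contains every $(t,y)\in[0,1]^{1+r}$ with
$t\geq a(\omega)+\dist(y,L(\omega))^2$.
\item If $k\geq2$, then $K$ is of type $k-1$.
\item If $k=1$, $\omega\in\Omega$ and $\eta>0$, then for all $\omega'$ near
$\omega$ the sets $K(\omega')$ and $K(\omega)$ are within Hausdorff distance
$\eta$ and have the same points $(t,y)$ with $t>a(\omega)+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By splitting the sets $A_n$ in \eqref{e:type}, we may assume that
$A_n\in\Pi_{k-1}$. We list the pairs $(A_n,H_n)_{n\geq1}$ so that each occurs
infinitely often. Set
\begin{equation}
\varepsilon_n\coloneqq2^{-n^2},\qquad
\eta_n\coloneqq\sum_{i\geq n}\varepsilon_i,\qquad
\delta_n(y)\coloneqq\tfrac1r\dist(y,H_n)^2.
\end{equation}
Then $\eta_1<1$, $\eta_{n+1}/\varepsilon_n\to0$, and $0\leq\delta_n\leq1$ on
$[0,1]^r$. Define
\begin{equation}
a_n(\omega)\coloneqq\sum_{i<n\colon\omega\notin A_i}\varepsilon_i,\qquad
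a(\omega)\coloneqq\lim_na_n(\omega),
\end{equation}
and, for $y\in[0,1]^r$,
\begin{equation}
\label{e:psi}
\psi(\omega,y)\coloneqq\sup_{n\geq1}
\big(a_n(\omega)+\varepsilon_n\delta_n(y)\big).
\end{equation}
The function $\psi(\omega,\cdot)$ is convex and lower semicontinuous, with
values in $[a(\omega),\eta_1]$. Set
\begin{equation}
K(\omega)\coloneqq\menge{(t,y)\in[0,1]^{1+r}}{\psi(\omega,y)\leq t}.
\end{equation}

(i)\&(ii): If $\omega\notin A_n$, then the $n$th term in \eqref{e:psi} is at
most $a_{n+1}(\omega)\leq a(\omega)$. If $\omega\in A_n$, then
$L(\omega)\subseteq H_n$, and the term is at most
$a(\omega)+\dist(y,L(\omega))^2$. This proves (ii), and it shows that
$\psi(\omega,\cdot)=a(\omega)$ on $L(\omega)$. Now let
$y\in[0,1]^r\smallsetminus L(\omega)$. Some pair $(A,H)$ in the list has
$\omega\in A$ and $y\notin H$. Along the infinitely many indices $n$ of this
pair, $\delta_n(y)$ is a positive constant. For large such $n$,
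\begin{equation}
a(\omega)\leq a_n(\omega)+\eta_{n+1}
<a_n(\omega)+\varepsilon_n\delta_n(y)\leq\psi(\omega,y).
\end{equation}
This proves (i).

(iii): For $n\geq1$ and $\sigma\subseteq\{1,\dots,n-1\}$, set
\begin{subequations}
\begin{align}
A_{n,\sigma}&\coloneqq\bigcap_{i\in\sigma}(\Omega\smallsetminus A_i),\\
H_{n,\sigma}&\coloneqq\menge{(t,y)\in[0,1]^{1+r}}
{\textstyle\sum_{i\in\sigma}\varepsilon_i+\varepsilon_n\delta_n(y)\leq t}.
\end{align}
\end{subequations}
Then $A_{n,\sigma}\in\Sigma_{k-1}$, and $H_{n,\sigma}$ is nonempty, closed and
convex. The number $a_n(\omega)$ is the largest of the sums
$\sum_{i\in\sigma}\varepsilon_i$ with $\omega\in A_{n,\sigma}$. Hence
$K(\omega)$ is the intersection of the sets $H_{n,\sigma}$ with
$\omega\in A_{n,\sigma}$.

(iv): Choose $N$ with $\eta_N\leq\eta$. The sets $A_n$ are clopen, so
$a_n(\omega')=a_n(\omega)$ for all $n\leq N$ when $\omega'$ is near $\omega$.
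The terms of \eqref{e:psi} with $n<N$ then agree for $\omega$ and $\omega'$. For
both parameters, the terms with $n\geq N$ lie in
$[a_N(\omega),a_N(\omega)+\eta]$. Consequently
$|\psi(\omega',\cdot)-\psi(\omega,\cdot)|\leq\eta$, which gives the first
assertion. The terms with $n\geq N$ impose no restriction when
$t>a(\omega)+\eta$, which gives the second.
\end{proof}

\begin{theorem}
\label{t:hard}
Let $I\subseteq\{3,\dots,m+1\}$ and $1\leq k\leq1+|I|$. In each case below there
is a family $\mathcal H\subseteq\PP_I$ with the stated property. In this family
only $C_1$ varies, every other $C_j$ is a half-space or $X$, and $f$ is linear.
\begin{enumerate}
\item If $d\geq k+1$, no stable tower of height less than $k$ has, for every
$p\in\mathcal H$, an iterated weak limit within distance $\frac13$ of
$S_{m+1}(p)$.
\item If $d\geq k+2$, the same holds for all towers, stable or not.
\end{enumerate}
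\end{theorem}

\begin{proof}
Identify $\RR^{k+1}$, or $\RR^{k+2}$ in case (ii), with the span of orthonormal
vectors $e_1,e_2,\dots$ in $X$. Choose levels $2=j_1<j_2<\dots<j_k$ with
$j_2,\dots,j_k\in I$. Set $C_{j_i}\coloneqq\{\scal{e_i}{\cdot}\leq-1\}$ if
$j_i\leq m$, and $f\coloneqq\scal{e_k}{\cdot}$ if $j_k=m+1$. Let the remaining
sets $C_j$ with $j\geq2$ be $X$, and let $f\coloneqq0$ if $j_k\leq m$.

Let $C_1$ be any nonempty closed convex subset of the unit cube. At the levels
not chosen we have $\varphi_j=0$, so they are regular and $S_j=S_{j-1}$. Hence
the problem lies in $\PP_I$. On the cube, $\varphi_{j_i}$ is a strictly
increasing function of the $i$th coordinate. So $S_{m+1}$ is obtained from $C_1$
by minimizing the coordinates $1,\dots,k$ in turn.

Take $B_0,B_1$ from Lemma~\ref{l:diag}, and define
$L\colon\Omega\rightrightarrows[0,1]$ by
\begin{equation}
\label{e:L}
L(\omega)\coloneqq
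\begin{cases}
\{0\},&\text{if }\omega\in B_0;\\
\{1\},&\text{if }\omega\in B_1;\\
[0,1],&\text{otherwise.}
\end{cases}
\end{equation}
This map is of type $k$. Applying Lemma~\ref{l:lift} $k-1$ times gives a map
$L'\colon\Omega\rightrightarrows[0,1]^k$ of type $1$.

(i): Apply Lemma~\ref{l:lift} once more, to $L'$. Let $p_\omega$ be the problem
whose first set is the resulting $K(\omega)\subseteq[0,1]^{k+1}$, and let
$\mathcal H$ consist of these problems. By Lemma~\ref{l:lift}(i), used $k$
times,
\begin{equation}
\label{e:solutions}
S_{m+1}(p_\omega)=\{c(\omega)\}\times L(\omega)
\quad\text{for some }c(\omega)\in\RR^k.
\end{equation}
By Lemma~\ref{l:lift}(iv), $K$ is continuous in the Hausdorff metric, so the
answer to every query is continuous in $\omega$. Suppose that a stable tower as
in the statement exists. Then each $\omega\mapsto\Gamma_\bn(p_\omega)$ is
continuous. The inner product $s(\omega)$ of its iterated limit with $e_{k+1}$
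is therefore of class $k-1$. By \eqref{e:L} and \eqref{e:solutions},
$s\leq\frac13$ on $B_0$ and $s\geq\frac23$ on $B_1$. This contradicts
Lemma~\ref{l:diag}.

(ii): We use the extra dimension to put the bottom face where the algorithms
never look. Let $\Theta\subseteq\left]0,1\right[$ be a Cantor set. On the Cantor
space $\Omega\times\Theta$, the map
$(\omega,\theta)\mapsto L'(\omega)\times\{\theta\}$ is of type $1$. Indeed, to
the conditions that define $L'$ we add, for all rationals
$0\leq\alpha<\beta\leq1$, the set $[0,1]^k\times[\alpha,\beta]$, imposed when
$\alpha<\theta<\beta$. Apply Lemma~\ref{l:lift} to this map to obtain $a$ and
$K$. Let $\mathcal H$ consist of the problems $p_{\omega,\theta}$ with first set
$K(\omega,\theta)\subseteq[0,1]^{k+2}$. As before, the $(k+1)$st coordinate of
every normal solution lies in $L(\omega)$.

Call a query \emph{clean} for $\theta$ unless it asks for $\Pj{C_1}x$ with
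$\scal{e_{k+2}}{x}=\theta$. We claim that the answer to a query that is clean
for $\theta$ is constant near $(\omega,\theta)$. Only projections onto $C_1$
need to be considered. Let $z\coloneqq\Pj{K(\omega,\theta)}x$, and suppose that
its first coordinate equals $a(\omega,\theta)$. Then its last coordinate is
$\theta$, and Lemma~\ref{l:lift}(i)\&(ii) give
$z+t^2e_1+te_{k+2}\in K(\omega,\theta)$ for all small $|t|$. Hence
$\scal{x-z}{t^2e_1+te_{k+2}}\leq0$ for these $t$. This forces
$\scal{e_{k+2}}{x}=\theta$, which was excluded. So the first coordinate of $z$
exceeds $a(\omega,\theta)$. By Lemma~\ref{l:lift}(iv), the sets
$K(\omega',\theta')$ with $(\omega',\theta')$ near $(\omega,\theta)$ coincide
with $K(\omega,\theta)$ in a neighbourhood of $z$. In each of them $z$ is a
local, hence global, minimizer of the distance to $x$. This proves the claim.

Suppose that a tower as in the statement exists. A \emph{clean history} of
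$\Gamma_\bn$ is an initial segment of its run on some $p_{\omega,\theta}$ in
which all queries are clean for $\theta$. There are only countably many clean
histories, by induction on their length. Indeed, a history determines the next
query. On the parameters for which that query is clean, its answer is locally
constant, so it takes only countably many values.

The tower has countably many members, and $\Theta$ is uncountable. We can
therefore fix $\theta\in\Theta$ for which every query that follows a clean
history of a member is clean. By induction, all queries made on
$p_{\omega,\theta}$ are then clean for $\theta$, whatever $\omega$ is. Each run
is finite, so by the claim $\omega\mapsto\Gamma_\bn(p_{\omega,\theta})$ is
locally constant. We reach a contradiction as in (i).
\end{proof}

\begin{remark}[{\bf unique solutions and infeasibility detection}]
Large indices also occur when the normal solution is unique. Let $m=k+2$ and
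$d\geq k+1$. In the family of Theorem~\ref{t:hard}(i), take $j_i=i+1$ and
replace the last set by $C_{k+2}\coloneqq\{\scal{e_{k+1}}{\cdot}\leq0\}$. The
only normal solution is then $(c(\omega),\min L(\omega))$. Moreover,
$v_{k+2}=e_{k+1}$ on $B_1$ and $v_{k+2}=0$ elsewhere. By Lemma~\ref{l:diag}, a
stable tower needs at least $k$ limits to find this solution, or even to decide
whether the last constraint has to be moved.
\end{remark}

\begin{remark}[{\bf inexact answers}]
Suppose that each query comes with a positive tolerance chosen by the algorithm,
and that any answer within the tolerance may be returned. A continuous map on
$\Omega$ is a uniform limit of locally constant maps. On the family of
Theorem~\ref{t:hard}(i), the answers can therefore be chosen locally constant in
$\omega$. So in this model that lower bound holds without assuming stability.
\end{remark}

\section{Counting the limits}
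\label{sec:main}

The upper and lower bounds now meet.

\begin{theorem}[{\bf main result: the exact number of limits}]
\label{t:main}
Let $X$ be a real Hilbert space of dimension $d\leq\infty$, let $m\geq1$, and
let $I\subseteq\{3,\dots,m+1\}$. Let $\PP_I$ be the set of problems
\eqref{e:data} that satisfy \eqref{e:regular} at every level outside $I$. Then:
\begin{enumerate}
\item If $d\geq2$, then $\SCIs(\PP_I)=\min\{1+|I|,\,d-1\}$.
\item If $d\geq3$, then $\SCI(\PP_I)=\min\{1+|I|,\,d-2\}$.
\end{enumerate}
Both formulas remain true if all limits are required to be strong.
\end{theorem}

\begin{proof}
The upper bounds, with strong limits, are Theorems~\ref{t:mult}
and~\ref{t:dim}. For the lower bounds, apply Theorem~\ref{t:hard} with $k$ equal
to the stated minimum.
\end{proof}

\begin{corollary}[{\bf no multipliers assumed}]
Let $d\geq2$.
\begin{enumerate}
\item $\SCIs(\PP)=\min\{m,d-1\}$.
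\item If $m\geq2$, then the ranked feasibility problems, i.e., those $p\in\PP$
with $f=0$, have stable index $\min\{m,d\}-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): Take $I=\{3,\dots,m+1\}$. (ii): Take $I=\{3,\dots,m\}$. The problems with
$f=0$ lie in $\PP_I$, and they include the family built in
Theorem~\ref{t:hard}(i) for this $I$.
\end{proof}

We end by iterating the normal problem of \cite{BM21} for general functions.
Given $f_1,\dots,f_m\in\Gamma_0(X)$, set $h_1\coloneqq f_1$ and, for
$2\leq j\leq m$,
\begin{equation}
v_j\coloneqq\Pj{\overline{\dom h_{j-1}-\dom f_j}}(0),\qquad
h_j\coloneqq h_{j-1}+f_j(\cdot-v_j).
\end{equation}
Let $\mathcal F_m$ be the set of tuples for which every $h_j$ is proper and
$h_m$ has a minimizer. The task is to find such a minimizer.
Definition~\ref{d:tower} applies, with the queries $\Pj{\gamma f_j}x$. No
boundedness or continuity is assumed here.

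\begin{corollary}[{\bf $m$ functions need $m$ limits}]
If $d\geq m+2$, then $\SCI(\mathcal F_m)=\SCIs(\mathcal F_m)=m$.
\end{corollary}

\begin{proof}
For the lower bound, take the family of Theorem~\ref{t:hard}(ii) with
$I=\{3,\dots,m+1\}$ and $k=m$. Set
$f_1\coloneqq\iota_{C_1}+\scal{e_m}{\cdot}$ and $f_j\coloneqq\iota_{C_j}$ for
$j\geq2$. Then $\dom h_j=S_j$, $\argmin h_m=S_{m+1}$, and
$\Pj{\gamma f_1}x=\Pj{C_1}(x-\gamma e_m)$. A tower that solves $\mathcal F_m$
thus solves this family, so its height is at least $m$.

For the upper bound, define on $Y=X^m$
\begin{equation}
G(y)\coloneqq\sum_{j=1}^mf_j(y_j),\qquad
Q_\bn(y)\coloneqq\frac{\norm{y}^2}{2n_m}
+\sum_{j=2}^mn_{j-1}\norm{y_1-y_j}^2.
\end{equation}
By Lemma~\ref{l:DR}, a number of Douglas--Rachford steps that depends only on
$\bn$ approximates the minimizer $y_\bn$ of $Q_\bn+G$ within
$\norm{\Pj{G}0}/n_1$. It remains to find the iterated limit of $y_\bn$.

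Let $E_j\coloneqq\menge{y\in Y}{y_1-y_i=v_i\text{ for }2\leq i\leq j}$, so that
$E_1=Y$. Each $E_j$ meets $\dom G$, since $h_j$ is proper. If $j\geq2$ and
$y\in E_{j-1}\cap\dom G$, then $y_1-y_j\in\dom h_{j-1}-\dom f_j$, and so
\begin{equation}
\norm{y_1-y_j}^2-\norm{v_j}^2\geq\norm{y_1-y_j-v_j}^2.
\end{equation}
Apply Lemma~\ref{l:penalty} for $j=2,\dots,m$ in turn. Take $E=E_j$, take for
the penalty $n_{j-1}$ times the left-hand side, and take for $h$ the sum of
$G+\iota_{E_{j-1}}$, $\norm{\cdot}^2/(2n_m)$ and the later penalty terms. It
follows that $\lim_{n_{m-1}}\cdots\lim_{n_1}y_\bn$ is the minimizer of
$G+\iota_{E_m}+\norm{\cdot}^2/(2n_m)$. On $E_m$ we have $G(y)=h_m(y_1)$, so
$G+\iota_{E_m}$ has a minimizer. As $n_m\to\infty$, these Tikhonov
approximations converge strongly to its minimizer of least norm (see \cite{BC}).
The first component of this limit minimizes $h_m$.
\end{proof}

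\end{document}
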